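# Singular Value Clipping Doubles the Complexity Exponent of Stochastic Muon on Large Spectral Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Muon with momentum followed by singular value clipping, the spectral-ball case of the proximal method of Oikonomidis et al. Their analysis controls a Bregman gap. We determine the worst-case cost, uniformly over the radius, of reaching a standard stationarity residual $\delta$ on smooth objectives with bounded gradients. For the exact matrix sign, and for its smoothings with parameter at most a small multiple of $\delta^2$, the cost is $\Theta(\delta^{-8})$ samples under bounded variance and $\Theta(\delta^{-2(3p-2)/(p-1)})$ under a finite $p$-th moment. Both exponents are twice those of a trust-region step on the same problems. The lower bound uses $9\times5$ matrices and holds for every prescribed sequence of stepsizes and momentum parameters, once the radius is large compared with the sum of the stepsizes. The upper bound holds for every radius, and it shows that the restriction on the smoothing parameter has the right order.

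**AMS Subject Classification:** 90C26 · 90C60 · 65K05

## 1 Introduction

Spectral gradient methods such as Muon [10] move along the matrix sign of a momentum estimate. A direct way to combine them with a bound on the spectral norm of the weights is to clip the singular values after every update [15]. Oikonomidis et al. [16] identified a smoothed form of this procedure as an anisotropic proximal gradient method [13] and proved that it converges. Under bounded variance their rate after $K$ steps is $O(K^{-1/4})$, with constants that depend neither on the radius of the ball nor on the smoothing.

This looks like the usual rate of nonconvex stochastic optimization, but it is stated for a Bregman gap adapted to the method. The authors point out that standard stationarity measures are not covered, and suggest that the rates can usually be converted [16, Remark 4.6]. On the spectral ball we show that the conversion costs a square root, which leaves $K^{-1/8}$. It is then natural to ask whether a sharper analysis, or better stepsizes and momentum parameters, can restore $K^{-1/4}$. For guarantees that are uniform in the radius and the smoothing, we prove that they cannot.

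**Contributions.** Let $L$ be the smoothness constant, $\Delta$ the initial suboptimality and $M$ a bound on the gradient. Let $\sigma^p$ bound the $p$-th moment of the noise, where $p\in(1,2]$, and define
$$\mathcal K(t)=\frac{L\Delta}{t^2}\max\Big\{1,\Big(\frac{\sigma}{t}\Big)^{p/(p-1)}\Big\}.\tag{1}$$
Without constraints, normalized momentum methods reach a small gradient norm $\delta$ with $O(\mathcal K(\delta))$ samples [5, 14].

- We prove that the clipped method needs $\Omega(\mathcal K(\delta^2/M))$ samples before any iterate has residual at most $\delta$ (Theorem 4.1). For $p=2$ this is $\Omega(L\Delta\sigma^2M^4\delta^{-8})$. The result allows arbitrary prescribed schedules, including minibatching. It requires a smoothing parameter $\varepsilon\le c\,\delta^2/M$, for a small constant $c$, and a radius that is large compared with $M/L$ and with the sum of the stepsizes.
- We prove a matching upper bound in fixed dimension, for every radius and with constant parameters (Theorem 4.2). The bound improves when $\varepsilon\gg\delta^2/M$, so the lower bound cannot be extended to that range.
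- We deduce that the $K^{-1/4}$ gap bound of [16] is sharp among bounds uniform in the radius and the smoothing. We also show that the loss comes from the update, since a trust-region step solves the same problems with $O(\mathcal K(\delta))$ samples for small $\delta$ (Section 4.2).

### 1.1 Related work

**Lower bounds.** In high dimension and without constraints, the optimal dependence on the accuracy is $\delta^{-4}$ under bounded variance [1] and $\delta^{-(3p-2)/(p-1)}$ under heavy-tailed noise [14, 19]. Zhang and Lin [20] and Hübler, Pethick and Sra [9] determine the dimension dependence in spectral geometry and show that Muon attains it. Algorithm-specific bounds are known for SGD [7] and for unconstrained Muon with fixed parameters [17]. None of these gives an accuracy exponent larger than that of (1). We know of no earlier lower bound that separates the stochastic rate of clipped Muon from the unconstrained one.

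**Constrained spectral methods.** Kovalev [12] obtains $O(\delta^{-4})$ for the standard residual under bounded variance by placing the constraint inside a trust-region subproblem. On manifolds, Yang and Lai [18] apply the linear minimization oracle to the Riemannian gradient. Their Example 3.1 shows that using the ambient gradient can create a nonstationary fixed point. The obstruction found here is different: on the spectral ball the method does converge, but at a slower polynomial rate.

**Techniques.** Fitting an objective to a prescribed trajectory is a classical source of worst-case examples [3, 7]. That rare large gradients can make sign-like methods move uphill is also known [11]. We combine these ideas with a deterministic construction that uses the delay of the momentum at an active constraint. Our upper bound builds on the descent argument of [16] and the momentum estimates of [5, 8].

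### 1.2 Notation

Let $E=\mathbb R^{m\times n}$ and $q=\min(m,n)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Singular values $\sigma_i(X)$ are listed in nonincreasing order. We write $C_r=\{X:\|X\|_{\rm op}\le r\}$, with normal cone $N_r(X)$ and Euclidean projection $P_r$. The latter replaces each $\sigma_i$ by $\min(\sigma_i,r)$. Constants hidden in $O_q(\cdot)$ depend only on $q$.

## 2 Problem formulation and algorithm

We consider
$$\min_{X\in C_r} f(X)\tag{P}$$
with a starting point $X^0\in C_r$ and a stochastic oracle queried with independent samples. Fix $L,\Delta,M>0$, $\sigma\ge0$ and $p\in(1,2]$.

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz on $E$. Moreover, $\|\nabla f\|_{\rm op}\le M$ on $C_r$ and $f(X^0)-\min_{C_r}f\le\Delta$. For every $X$,
$$\mathbb E\,\nabla f(X,\xi)=\nabla f(X),\qquad \mathbb E\|\nabla f(X,\xi)-\nabla f(X)\|^p\le\sigma^p.$$

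For $\varepsilon\ge0$ and $\kappa\ge1$, let
$$\omega(t)=\frac{t}{(\varepsilon^\kappa+t^\kappa)^{1/\kappa}}\quad(t>0),\qquad\omega(0)=0.$$
Let $\Omega(D)$ be obtained by applying $\omega$ to the singular values of $D$. For $\varepsilon=0$ this is the matrix sign. The choices $\kappa=1$ and $\kappa=4$ give the preconditioners of [16, Example 3.3 and Appendix F.1].

A *schedule* consists of deterministic numbers $\gamma_k\ge0$ and $\alpha_k\in[0,1]$ for $0\le k<K$, with $\alpha_0=1$. The method is
$$\begin{aligned}D^k&=(1-\alpha_k)D^{k-1}+\alpha_k\nabla f(X^k,\xi^k),\\ Y^k&=X^k-\gamma_k\Omega(D^k),\\ X^{k+1}&=P_r(Y^k).\end{aligned}\tag{2}$$
For $\varepsilon>0$ this is the algorithm of [16] with a spectral anisotropic reference function; see [16, Table 1]. Zero stepsizes allow several samples to be averaged at one point. Minibatches of prescribed sizes are therefore included, with $K$ counting samples.

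## 3 Stationarity measures on the spectral ball

The standard residual of (P) is
$$\operatorname{res}(X)=\operatorname{dist}\big(-\nabla f(X),N_r(X)\big).$$
To compare it with the gap of [16], set $\Phi^*(D)=\sum_i\int_0^{\sigma_i(D)}\omega(t)\,dt$. Let $\Phi$ be the convex conjugate of this function, and define
$$\mathcal G(D,W)=\Phi^*(D)+\Phi(W)+\langle D,W\rangle.$$
If $\gamma_k>0$, then $W^k=(Y^k-X^{k+1})/\gamma_k$ belongs to $N_r(X^{k+1})$, and we put
$$\operatorname{gap}(X^{k+1})=\mathcal G(\nabla f(X^{k+1}),W^k).$$
For $\varepsilon>0$, the Fenchel–Young equality identifies this with the Bregman divergence $D_{\Phi^*}(\nabla f(X^{k+1}),-\nabla\Phi(W^k))$ used in [16].

**Lemma 3.1.** *For all $X\in C_r$, $W\in N_r(X)$ and $D\in E$,*
$$\operatorname{dist}(-D,N_r(X))^2\le2(\|D\|_{\rm op}+\varepsilon)\,\mathcal G(D,W).$$
*In particular, Assumption 2.1 gives $\operatorname{res}^2\le2(M+\varepsilon)\operatorname{gap}$.*

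The proof is in Appendix A.1. The lemma turns a gap of order $K^{-1/4}$ into a residual of order $K^{-1/8}$. The next section shows that this loss actually occurs.

## 4 Complexity in the stochastic setting

For a target residual $\delta>0$ we write $\eta=\delta^2/M$. Our main result is the following.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge9$, $n\ge5$ and*
$$\delta\le c_0\min\{M,\sqrt{L\Delta}\},\qquad 0\le\varepsilon\le c_0\eta,\qquad K\le c_0\,\mathcal K(512\eta).$$
*For every schedule and every radius*
$$r\ge\max\Big\{\frac1{c_0}\sum_{k<K}\gamma_k,\ \frac{2M}{L}\Big\},$$
*there is an instance satisfying Assumption 2.1 on which the iterates of (2) obey*
$$\mathbb P\Big(\min_{0\le k\le K}\operatorname{res}(X^k)>\delta\Big)\ge\frac34.$$
*The noise in this instance is additive and independent of $X$.*

The proof is given in Appendix B. It uses a block-diagonal instance and measures time by the sum of the stepsizes.

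One block slides along the boundary with tangential gradient of order $\delta$ and normal gradient of order $M$. Normalization reduces its speed to order $\delta/M$. It therefore keeps the residual above $\delta$ while lowering the objective only at rate $O(\eta)$.

The other blocks cancel this decrease by moving uphill. Where the schedule forgets old gradients slowly, three blocks on the boundary are driven uphill by the delay in their momentum. Where it forgets quickly, a scalar block is driven uphill by skewed noise. The latter mechanism is interrupted by rare large samples, each of which is charged only $O(\eta^2/L)$ in objective value. Counting these samples gives the bound.

### 4.1 A matching upper bound

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $r>0$, $0<\delta\le M$ and $0\le\varepsilon\le M$. Set*
$$s=\varepsilon+\eta,\qquad\frac1\alpha=\max\Big\{1,\frac\eta s\Big(\frac\sigma\eta\Big)^{p/(p-1)}\Big\},\qquad\gamma=\frac{\alpha s}{8L}.$$
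*Run (2) with $\gamma_k=\gamma$ and with $\alpha_k=\alpha$ for $k\ge1$. If*
$$K\ge\frac{L\Delta/s+\sigma}{\alpha\eta},\tag{3}$$
*then $\frac1K\sum_{k=1}^K\mathbb E\operatorname{res}(X^k)=O_q(\delta)$. If also $\varepsilon\le\eta$, then $\frac1K\sum_{k=1}^K\mathbb E\operatorname{gap}(X^k)=O_q(\eta)$.*

The proof is in Appendix C.1. Let $K^\star(\delta)$ be the least $K$ for which some schedule guarantees $\mathbb E\min_{k\le K}\operatorname{res}(X^k)\le\delta$ for all radii and all instances satisfying Assumption 2.1.

**Corollary 4.3.** *Let $m\ge9$, $n\ge5$, $2\delta\le c_0\min\{M,\sqrt{L\Delta}\}$, $\varepsilon\le c_0\eta$ and $\sigma\eta\le L\Delta$. Then*
$$K^\star(\delta)=\Theta\big(\mathcal K(\delta^2/M)\big),$$
*with constants depending only on $p$ and $q$.*

*Proof.* Apply Theorem 4.1 with accuracy $2\delta$, and Theorem 4.2 with a sufficiently small multiple of $\delta$. When $\sigma\eta\le L\Delta$, the right side of (3) is at most $2\mathcal K(\eta)$. ∎

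### 4.2 Consequences and scope

The instances of Theorem 4.1 are much easier for the trust-region update of [12],
$$X^{k+1}\in\operatorname{argmin}\{\langle D^k,X\rangle:X\in C_r,\ \|X-X^k\|_{\rm op}\le\gamma\}.\tag{4}$$
For $p=2$ the next statement is essentially [12, Corollary 2]. The short extension to $p<2$ is in Appendix C.2.

**Proposition 4.4.** *Let Assumption 2.1 hold and $\sigma\delta\le L\Delta$. With suitable constant parameters and $K\ge2\mathcal K(\delta)$, the update (4) satisfies $\frac1K\sum_{k=1}^K\mathbb E\operatorname{res}(X^k)=O_q(\delta)$ for every radius.*

**Remark 4.5 (Sharpness of the gap bound).** Let $p=2$ and fix $L,\Delta,M,\sigma>0$. For large $K$, take $\eta$ to be a small multiple of $K^{-1/4}$, and let $\varepsilon\le c_0\eta$. For any schedule with positive stepsizes, Theorem 4.1 and Lemma 3.1 give an instance on which every gap exceeds $\eta/4$ with probability at least $3/4$. Thus the rate of [16, Theorem 4.3] cannot be improved while its constants remain independent of $\varepsilon$ and $r$.

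**Remark 4.6 (The smoothing threshold).** Fix the problem constants, and let $\delta\to0$ with $\varepsilon\le M$ and $\varepsilon/\eta\to\infty$. Then the right side of (3) is $o(\mathcal K(\eta))$, so Theorem 4.1 needs the condition $\varepsilon=O(\eta)$. For a fixed $\varepsilon>0$, the doubled exponent describes accuracies $\delta\gtrsim\sqrt{\varepsilon M}$. For $p=2$ and $\delta\to0$, the bound (3) has order $\delta^{-4}$, with a prefactor that grows like $\varepsilon^{-2}$.

**Remark 4.7 (A fixed constraint set).** Consider the layerwise version of (2) on $(\mathbb R^2)^4\times\mathbb R$, with preconditioner $d\mapsto\omega(|d|)d/|d|$ in each layer. Constrain each planar layer to the upper half-plane. On this fixed polyhedron, the conclusion of Theorem 4.1 holds with no condition on the stepsizes; see Appendix B.6.

**What remains open.** We do not determine the complexity on a ball whose radius is small compared with $\sum_k\gamma_k$. We also do not treat schedules that adapt to the observed gradients.

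For the STORM estimator [6] our results are not tight. With exact gradients it coincides with (2) for $\alpha_k\equiv1$, so Theorem 4.1 with $\sigma=0$ gives $\Omega(\delta^{-4})$ under the same restrictions. The $\widetilde O(K^{-1/3})$ gap bound of [16, Theorem 4.5], together with Lemma 3.1, gives $\widetilde O(\delta^{-6})$.

## A Preliminaries and helper results

The function $\omega$ is nondecreasing and satisfies $t/(t+\varepsilon)\le\omega(t)\le1$ for $t>0$. If $\varepsilon>0$, then $\omega'\le1/\varepsilon$.

By the calculus of orthogonally invariant functions [4], $\Omega(D)\in\partial\Phi^*(D)$ and $\Phi(W)=\sum_ih(\sigma_i(W))$, where $h$ is the conjugate of $t\mapsto\int_0^{|t|}\omega$. The function $h$ is even, nondecreasing on $[0,\infty)$ and $\varepsilon$-strongly convex. Hence $\Phi$ is even and $\varepsilon$-strongly convex; see also [16, Lemma 3.1].

We use three further standard facts.

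- **Fan–Hoffman inequality** [2, Proposition III.5.1]. For a square matrix $Z$, the $i$-th largest eigenvalue of $(Z+Z^\top)/2$ is at most $\sigma_i(Z)$.
- **Martingale moments** [8, Lemma 10]. Martingale differences in a Euclidean space satisfy $\mathbb E\|\sum_jZ_j\|^p\le2\sum_j\mathbb E\|Z_j\|^p$ for $p\in[1,2]$.
- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever exceeds $u>0$ with probability at most $1/u$.

### A.1 Proof of Lemma 3.1

We may assume $D\ne0$. Let $H=-D$, and let $V$ be the projection of $H$ onto the cone $N_r(X)$.

If $\|X\|_{\rm op}<r$, then $V=0$. Otherwise $N_r(X)=\{ASB^\top:S\succeq0\}$, where the columns of $A$ and $B$ are the left and right singular vectors of $X$ with singular value $r$. In that case
$$V=A\big[\tfrac12(A^\top HB+B^\top H^\top A)\big]_+B^\top,$$
where $[\cdot]_+$ denotes the positive semidefinite part. The Fan–Hoffman inequality gives $\sigma_i(V)\le\sigma_i(A^\top HB)\le\sigma_i(H)$. So $\sigma_i(V)\le\sigma_i(H)$ in both cases.

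Projection onto a convex cone gives $\langle H-V,W\rangle\le0$ and $\|H\|^2-\|V\|^2=\|H-V\|^2$. Using also the Fenchel–Young inequality, we obtain
$$\begin{aligned}\mathcal G(D,W)&\ge\Phi^*(H)+\Phi(W)-\langle V,W\rangle\ge\Phi^*(H)-\Phi^*(V)\\&=\sum_i\int_{\sigma_i(V)}^{\sigma_i(H)}\omega(t)\,dt\ge\frac{\|H\|^2-\|V\|^2}{2(\|D\|_{\rm op}+\varepsilon)}.\end{aligned}$$
The numerator equals $\operatorname{dist}(-D,N_r(X))^2$. ∎

### A.2 One step of the method

**Lemma A.1.** *If $\gamma_k>0$ and $S^k=(X^k-X^{k+1})/\gamma_k$, then $\|S^k\|\le\sqrt q$, $\|W^k\|\le\sqrt q$ and*
$$\langle D^k,S^k\rangle\ge\mathcal G(D^k,W^k)\ge\tfrac\varepsilon2\|S^k\|^2.$$

*Proof.* Let $U=\Omega(D^k)$, so that $S^k=U+W^k$. Since $P_r$ is nonexpansive, $\|S^k\|\le\|U\|\le\sqrt q$. Weyl's inequality gives
$$\gamma_k\sigma_i(W^k)=(\sigma_i(Y^k)-r)_+\le\gamma_k\sigma_i(U).$$
Thus $\|W^k\|\le\sqrt q$ and $\Phi(W^k)\le\Phi(U)$. The first inequality now follows from $\langle D^k,U\rangle=\Phi^*(D^k)+\Phi(U)$. The same identity gives
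$$\mathcal G(D^k,W^k)=\Phi(-W^k)-\Phi(U)-\langle D^k,-W^k-U\rangle.$$
Since $D^k\in\partial\Phi(U)$, strong convexity gives the second inequality. ∎

## B The hard instance

Assume the hypotheses of Theorem 4.1. We first choose a small absolute constant $\rho\in(0,1/2]$ and set
$$Q=\frac{680}{\rho},\qquad a=\frac{\rho^2}{Q^2},\qquad\theta=128\eta,\qquad\ell=\frac{2Q\theta}{L}.$$
The constant $c_0\le\rho$ is chosen last, sufficiently small in terms of $\rho$. In this appendix $O(\cdot)$ hides numerical constants independent of $\rho$ and $c_0$.

### B.1 Blocks and cells

Identify $\mathbb R^2$ with $\mathbb C$. We use block-diagonal $9\times5$ matrices with four $2\times1$ blocks $x_1,\dots,x_4\in\mathbb C$ and one scalar block $x_5$, padded with zeros if necessary. For a general $X\in E$, the same symbols denote the entries in these positions.

The columns of a block-diagonal matrix of this form are orthogonal, so their lengths are its singular values. If the starting point and all stochastic gradients have this form, then (2) acts separately on each block. Writing $\Pi$ for the projection onto $\{|x|\le r\}$, it becomes
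$$x^{k+1}=\Pi(x^k-\gamma_ku^k),\qquad u^k=\omega(|d^k|)\frac{d^k}{|d^k|}.\tag{5}$$
Here $d^k$ is the momentum of the block, and $u^k=0$ if $d^k=0$.

Let $t_k=\sum_{j<k}\gamma_j$. Interpolate each block linearly, so that $x(t_k)=x^k$. Then $|\dot x|\le1$ and $t_K\le c_0r$.

Divide time into *cells* $I_j=[j\ell,(j+1)\ell)$ for $j\ge0$. An index $k<K$ belongs to the cell containing $t_k$. Call $I_j$ *retentive* if
$$\prod_{k<K:\ t_k\in I_j}(1-\alpha_k)\ge1-a,$$
and *forgetful* otherwise. A cell containing no index is retentive. This classification depends only on the schedule.

For a signal $z:[0,\infty)\to\mathbb C$, define its momentum by $\hat z_{-1}=0$ and
$$\hat z_k=(1-\alpha_k)\hat z_{k-1}+\alpha_kz(t_k).$$
Let $\hat z(t)=\hat z_k$, where $k<K$ is the last index with $t_k\le t$. Since $\alpha_0=1$, this operation preserves constants.

### B.2 Moving uphill in retentive cells

**Lemma B.1.** *There is an $L/4$-smooth function $\psi:\mathbb C^3\to\mathbb R$ with $\|\nabla\psi\|\le Q\theta$ and the following property. Run (5) on its exact gradients from $x_1^0=x_2^0=x_3^0=-ir$. Along the interpolated path, $\frac d{dt}\psi\ge-\theta/8$ almost everywhere. Moreover, $\psi$ increases by at least $2\theta\ell$ over each retentive cell contained in $[0,t_K]$.*

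*Proof.* We prescribe the gradients, compute the resulting path, and then fit $\psi$ to it.

**Step 1: two control signals.** On a retentive cell, let $w(t)$ be the tent function that vanishes at the endpoints and has height $Q$ at the midpoint. On a forgetful cell let $w=0$.

We define a real signal $y$ and a complex signal $z$ one cell at a time. Let $\hat y_\circ,\hat z_\circ$ be their momenta after all indices in earlier cells. Let $\zeta=\hat z_\circ/|\hat z_\circ|$, with $\zeta=1$ if $\hat z_\circ=0$. On the current cell put
$$(y,z)=\begin{cases}(w,\ w\zeta)&\text{if }|\hat z_\circ|<\rho/2\quad\text{(radial case)},\\(0,\ iw\zeta)&\text{if }|\hat z_\circ|\ge\rho/2\quad\text{(rotating case)}.\end{cases}$$
Both signals vanish at cell endpoints. They are therefore $2Q/\ell$-Lipschitz and bounded by $Q$.

We claim that at all times
$$0\le\hat y\le|\hat z|\le\rho,\tag{6}$$
and that within a retentive cell
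$$|\hat z-\hat z_\circ|\le\rho^2.\tag{7}$$
The bounds (6) hold initially. In a forgetful cell both momenta are multiplied by the same factors in $[0,1]$, which preserves (6).

In a retentive cell, consider any initial segment of its indices. Let $R\in[1-a,1]$ be the product of their factors $1-\alpha_k$. The segment contributes a weighted sum $\mu$ of values of $w$, with $0\le\mu\le Q(1-R)$. Hence $|\hat z-\hat z_\circ|\le a\rho+aQ\le\rho^2$, which is (7).

In the radial case,
$$0\le\hat y=R\hat y_\circ+\mu\le R|\hat z_\circ|+\mu=|\hat z|\le\rho/2+\rho^2\le\rho.$$
In the rotating case, $0\le\hat y=R\hat y_\circ\le R|\hat z_\circ|\le|\hat z|$ and
$$|\hat z|^2=R^2|\hat z_\circ|^2+\mu^2\le R\rho^2+Q^2a(1-R)=\rho^2.$$
This proves (6) by induction over the cells.

**Step 2: the path.** For $\nu=1,2,3$, let $e_\nu=\exp(2\pi i\nu/3)$ and
$$g_\nu(t)=4\eta\,\big(-1+i+y(t)+e_\nu z(t)\big).$$
Run (5) in block $\nu$, supplying $g_\nu(t_k)$ as the gradient at step $k$. By (6), the momentum is
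$$\hat g_\nu=4\eta(-1+i+\hat y+e_\nu\hat z)=4\eta(-1+i+O(\rho)).$$
Since $\varepsilon\le c_0\eta$, the preconditioned direction is $u=\hat g_\nu/|\hat g_\nu|+O(c_0)$.

Suppose $|x_\nu^k|=r$, as is true initially. The outward normal $\mathsf n=x_\nu^k/r$ satisfies $|\mathsf n+i|\le t_k/r\le c_0$. Thus $\langle u,\mathsf n\rangle=-1/\sqrt2+O(\rho)<0$. The forward point has modulus at least $r$, so the next iterate is again on the circle. Expanding the radial projection gives
$$x_\nu^{k+1}-x_\nu^k=-\gamma_k\big(u-\langle u,\mathsf n\rangle\mathsf n\big)+O(\gamma_k^2/r).$$
Since $\gamma_k/r\le c_0$, it follows that almost everywhere
$$\dot x_\nu=v(\hat g_\nu)+O(c_0),\qquad v(d):=-\frac{\operatorname{Re}d}{|d|}.\tag{8}$$
In particular, $\dot x_\nu=1/\sqrt2+O(\rho)$.

**Step 3: the function.** Use the orthonormal basis $b_\pm=(1\pm i)/\sqrt2$. For small $\rho$, each coordinate $\langle x_\nu(t),b_\pm\rangle$ increases at rate at least $1/4$. We may therefore define functions of one variable through
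$$\psi_{\nu,\pm}'\big(\langle x_\nu(t),b_\pm\rangle\big)=\langle g_\nu(t),b_\pm\rangle,\qquad0\le t\le t_K.$$
Extend these derivatives continuously by constants outside the traversed intervals, and set
$$\psi=\sum_{\nu,\pm}\psi_{\nu,\pm}(\langle x_\nu,b_\pm\rangle).$$
Each $g_\nu$ is $16\eta Q/\ell$-Lipschitz and bounded by $12\eta Q$. So $\nabla\psi$ has Lipschitz constant at most $64\eta Q/\ell=L/4$ and norm at most $12\sqrt6\,\eta Q\le Q\theta$.

Along the whole path, $\nabla\psi=(g_1,g_2,g_3)$. Hence the path is the one that (5) generates from the exact gradients of $\psi$.

**Step 4: the increase.** By (8),
$$\frac d{dt}\psi=\sum_\nu\langle g_\nu,\dot x_\nu\rangle=4\eta\big(\mathcal P+O(Qc_0)\big),\qquad\mathcal P=\sum_\nu\big(y-1+\operatorname{Re}(e_\nu z)\big)v(\hat g_\nu).$$
Both partial derivatives of $v$ at $-1+i$ equal $-1/(2\sqrt2)$. Since $v$ is invariant under positive scaling, (6) gives
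$$v(\hat g_\nu)=\frac1{\sqrt2}-\frac{\hat y+(\operatorname{Re}+\operatorname{Im})(e_\nu\hat z)}{2\sqrt2}+O(\rho^2).$$
We have $\sum_\nu\operatorname{Re}(e_\nu z)=0$ and $\sum_\nu\operatorname{Re}(e_\nu z)e_\nu=\frac32\bar z$, where the bar denotes complex conjugation. Therefore
$$\mathcal P=(y-1)\sum_\nu v(\hat g_\nu)-\frac3{4\sqrt2}(\operatorname{Re}+\operatorname{Im})(\bar z\hat z)+O(\rho^2w).$$
There are three cases.

- In a forgetful cell, $y=z=0$ and $\mathcal P\ge-3$.
- In a radial retentive cell, $y=w$ and $|\bar z\hat z|\le\rho w$. Thus $\mathcal P\ge(3/\sqrt2-O(\rho))w-3$.
- In a rotating retentive cell, (7) gives $\bar z\hat z=-iw|\hat z_\circ|+O(\rho^2w)$. Thus $\mathcal P\ge\big(\frac{3\rho}{8\sqrt2}-O(\rho^2)\big)w-3$.

Since $3/(8\sqrt2)>1/5$, we can fix $\rho$ so that $\mathcal P\ge\rho w/5-3$ in every case. Taking $c_0$ small then gives
$$\frac d{dt}\psi\ge4\eta\,(\rho w/5-4).$$
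This is always at least $-16\eta=-\theta/8$. Its integral over a retentive cell is $4\eta\ell(\rho Q/10-4)=2\theta\ell$. ∎

### B.3 Moving uphill in forgetful cells

Let
$$\beta=\min\{1,(4\theta/\sigma)^{p/(p-1)}\},$$
with $\beta=1$ if $\sigma=0$. Let the samples $\xi^k$ be independent Bernoulli variables with mean $\beta$.

Give the scalar block the objective $\theta x_5$, the starting point $0$, and the additive gradient noise $2\theta(\xi/\beta-1)$. This noise is centered, and it vanishes when $\beta=1$. Otherwise
$$\mathbb E|2\theta(\xi/\beta-1)|^p\le(2\theta)^p(\beta^{1-p}+1)\le(4\theta)^p\beta^{1-p}=\sigma^p.\tag{9}$$

The momentum of this block is $\theta(J_k-1)$, where $J_{-1}=0$ and
$$J_k=(1-\alpha_k)J_{k-1}+2\alpha_k\xi^k/\beta.$$
Let $J(t)=J_k$ for the last index $k<K$ with $t_k\le t$. Since $|x_5|\le t_K<r$, the projection is never active. Therefore
$$\dot x_5\ge\omega(\theta/2)\ge3/4\qquad\text{whenever }J(t)\le1/2.\tag{10}$$
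Call a forgetful cell *spoiled* if $J(t)>1/2$ somewhere in it.

**Lemma B.2.** *There is a constant $C_1$, depending only on $a$, such that the following holds with probability at least $3/4$. Simultaneously for all $h$, at most $h/4+C_1(1+\beta K)$ of the first $h$ forgetful cells are spoiled.*

*Proof.* There are finitely many forgetful cells. If $K\ge1$, the first is $I_0$, because $\alpha_0=1$. Let *stretch $j$* consist of the indices in the $j$-th forgetful cell and in the retentive cells following it, up to the next forgetful cell.

Let $A_j$ be the value of $J$ just before stretch $j$. Then $A_1=0$ and
$$A_{j+1}=R_jA_j+Z_j.$$
Here $0\le R_j\le1-a$ is deterministic. The variables $Z_j\ge0$ are independent, with $\mathbb EZ_j=2(1-R_j)\le2$.

Set $\Lambda=16/a$ and $V_j=\ln(1+A_j/\Lambda)$. For $u\ge1$ we have $(1+(1-a)u)/(1+u)\le1-a/2$. Together with the subadditivity of $\ln(1+\cdot)$, this gives
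$$V_{j+1}\le V_j-\tfrac a2\mathbf 1\{A_j\ge\Lambda\}+\ln(1+Z_j/\Lambda).$$
The process $e^{-2h/\Lambda}\prod_{j\le h}(1+Z_j/\Lambda)$ is a nonnegative supermartingale. By Ville's inequality, it never exceeds $8$ with probability at least $7/8$. On that event, summing the previous display and using $V_1=0\le V_{h+1}$ gives, for all $h$,
$$\#\{j\le h:A_j\ge\Lambda\}\le\frac2a\Big(\frac{2h}\Lambda+\ln8\Big)\le\frac h4+\frac5a.$$
By Markov's inequality, we also have $\sum_{k<K}\xi^k\le8\beta K$ with probability at least $7/8$.

Choose an integer $N$, depending only on $a$, with $(1-a)^N\Lambda\le1/2$. Suppose that all samples in stretches $\max(1,j-N),\dots,j$ are zero. Then, throughout the $j$-th forgetful cell, $J=0$ if $j\le N$, and $J\le(1-a)^NA_{j-N}$ if $j>N$.

Consequently, that cell can be spoiled only if one of these stretches contains a nonzero sample, or if $j>N$ and $A_{j-N}\ge\Lambda$. On the intersection of the two events, the number of spoiled cells among the first $h$ is at most
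$$8(N+1)\beta K+h/4+5/a.$$
This proves the claim. ∎

### B.4 A block that stays nonstationary

Let $H$ be the Huber function that equals $\frac M{4r}|x+ir|^2$ for $|x+ir|\le8r\delta/M$ and continues radially with slope $4\delta$. Let
$$B(x)=\frac M{4r}(r^2-|x|^2).$$
Both gradients have Lipschitz constant $M/(2r)\le L/4$, and $|\nabla H|\le4\delta$. In the region where $H$ is quadratic, $\nabla(H+B)=iM/2$.

Start at $x_4^0=r(\sin\vartheta_0-i\cos\vartheta_0)$, where $\vartheta_0=\arcsin(4\delta/M)$.

**Lemma B.3.** *Run (5) on the exact gradients of $H+B$. For all $k\le K$, the iterate $x_4^k$ lies on the circle $|x|=r$, the tangential part of the gradient has norm greater than $\delta$, and*
$$H(x_4^k)-H(x_4^0)\ge-\theta t_k/8.$$

*Proof.* We show by induction that $x_4^k=r(\sin\vartheta_k-i\cos\vartheta_k)$ with $0<\vartheta_k\le\vartheta_0$. Such points satisfy $|x_4^k+ir|\le2r\sin\vartheta_0=8r\delta/M$. Hence the gradient and the momentum both equal $iM/2$.

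The forward step keeps the real part fixed and gives a point of modulus between $r$ and $r+\gamma_k$ in the lower half-plane. Therefore
$$(1-\gamma_k/r)\sin\vartheta_k\le\sin\vartheta_{k+1}\le\sin\vartheta_k.$$
This closes the induction and gives $\sin\vartheta_k\ge(1-t_k/r)\sin\vartheta_0$. The tangential gradient has norm $\frac M2\sin\vartheta_k\ge2\delta(1-c_0)>\delta$.

Finally, $H(x_4^k)=\frac{Mr}2(1-\cos\vartheta_k)$ and $\cos\vartheta_0\ge1/2$. Thus
$$H(x_4^0)-H(x_4^k)\le\frac{Mr}2\tan\vartheta_0\,(\sin\vartheta_0-\sin\vartheta_k)\le Mt_k\sin^2\vartheta_0=16\eta t_k.$$
Since $16\eta=\theta/8$, the claim follows. ∎

### B.5 Proof of Theorem 4.1

**The objective.** Let $X^0$ have the five initial blocks specified above. Define
$$\mathcal E(X)=\psi(x_1,x_2,x_3)+H(x_4)+\theta x_5+\text{const},$$
with the constant chosen so that $\mathcal E(X^0)=0$. This function is $L/4$-smooth. Since $\theta\le128c_0\delta$, we also have
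$$\|\nabla\mathcal E\|\le(Q+1)\theta+4\delta\le5\delta.$$

Define $\chi:\mathbb R\to\mathbb R$ by $\chi(0)=0$ and by its derivative. Let $\chi'$ equal $0$ below $-\Delta$, equal $1$ above $-\Delta/2$, and interpolate linearly in between. Set
$$f(X)=\chi(\mathcal E(X))+B(x_4),\qquad f(X,\xi)=f(X)+2\theta(\xi/\beta-1)x_5.$$

The Lipschitz constant of $\nabla f$ is at most $L/4+50\delta^2/\Delta+L/4\le L$. On $C_r$ we have $|x_4|\le r$, so $B\ge0$ and $\|\nabla f\|\le5\delta+M/2\le M$. Moreover, $f(X^0)=0$ and $\chi\ge-\Delta$. Together with (9), this verifies Assumption 2.1.

**The trajectory.** Let $\widetilde X^k$ be assembled from the block trajectories of Sections B.2–B.4. These are the iterates of (2) when $\chi$ is replaced by the identity. Work on the event of Lemma B.2, and fix $k\le K$.

Suppose that $[0,t_k]$ contains $h$ complete forgetful cells, of which $b$ are spoiled. By Lemma B.3, we may account for the fourth block by a loss of $\theta/8$ per unit time. Lemma B.1, (10) and $|\dot x_5|\le1$ then give the following lower bounds, in units of $\theta\ell$.

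| Part of $[0,t_k]$ | Blocks 1–3 | Block 4 | Block 5 | Total |
|---|---|---|---|---|
| Retentive cell | $2$ | $-1/8$ | $-1$ | $7/8$ |
| Unspoiled forgetful cell | $-1/8$ | $-1/8$ | $3/4$ | $1/2$ |
| Spoiled cell, or final incomplete cell | $-1/8$ | $-1/8$ | $-1$ | $-5/4$ |

Summing, and using $b\le h/4+C_1(1+\beta K)$, we obtain
$$\mathcal E(\widetilde X^k)\ge\theta\ell\Big(\frac h2-2b-2\Big)\ge-4Q(C_1+1)\frac{\theta^2}L(1+\beta K).$$
We have $\theta^2\le\delta^2\le c_0^2L\Delta$ and
$$K\le c_0\mathcal K(4\theta)=\frac{c_0L\Delta}{16\theta^2\beta}.$$
For small $c_0$ it follows that $\mathcal E(\widetilde X^k)\ge-\Delta/2$ for all $k\le K$.

Thus $\chi'(\mathcal E(\widetilde X^k))=1$ for all these $k$. By induction, the iterates for $f$ satisfy $X^k=\widetilde X^k$.

**The residual.** Rotating the fourth block of $X^k$ in either direction keeps the matrix in $C_r$. Every element of $N_r(X^k)$ is therefore orthogonal to the unit tangent $\Xi$ of this rotation. Lemma B.3 gives
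$$\operatorname{res}(X^k)\ge|\langle\nabla f(X^k),\Xi\rangle|>\delta$$
for all $k\le K$, on an event of probability at least $3/4$. ∎

### B.6 Half-plane constraints

For Remark 4.7, impose $\operatorname{Im}x_\nu\ge0$ for $\nu\le4$ and start all blocks at $0$. In Lemma B.1 the first three blocks now stay on the real axis, and (8) holds with no curvature error. The scalar block is unconstrained, so Section B.3 is unchanged.

For the fourth block take $H(x)=-2\delta\operatorname{Re}x$ and $B(x)=\frac M2\operatorname{Im}x$. This block stays on the real axis, has tangential gradient of norm $2\delta$, and moves at speed at most $4\delta/M$. Hence $H$ decreases at rate at most $8\eta\le\theta/8$.

Section B.5 now applies, with translations of the fourth block in place of rotations. No bound on $t_K$ is used.

## C Upper bounds

### C.1 Proof of Theorem 4.2

For a random sequence $u_k$, write $\mathsf A[u]=\frac1K\sum_{k<K}\mathbb Eu_k$. Let $e_k=\langle D^k,S^k\rangle$, which is integrable. Lemma A.1 gives
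$$e_k\ge0,\qquad\|S^k\|\le\sqrt q,\qquad s\|S^k\|^2\le2e_k+q\eta.\tag{11}$$

**The momentum error.** Let $Z^k=\nabla f(X^k,\xi^k)-\nabla f(X^k)$, and define
$$\nu^k=\alpha\sum_{j=1}^k(1-\alpha)^{k-j}Z^j,\qquad b_k=L\gamma\sum_{j=0}^k(1-\alpha)^{k-j}\|S^j\|,$$
$$\lambda_k=b_k+\|\nu^k\|+(1-\alpha)^k\|Z^0\|.$$
Unrolling the momentum recursion and using smoothness gives
$$\|D^k-\nabla f(X^{k+1})\|\le\|D^k-\nabla f(X^k)\|+L\gamma\|S^k\|\le\lambda_k.\tag{12}$$
Young's convolution inequality, the martingale moment bound and (3) give, respectively,
$$\mathsf A[b^2]\le(s/8)^2\mathsf A[\|S\|^2],\qquad\mathbb E\|\nu^k\|^p\le2\alpha^{p-1}\sigma^p\le2\eta s^{p-1},\qquad\frac\sigma{\alpha K}\le\eta.\tag{13}$$

**Descent.** The descent lemma and (12) imply
$$f(X^{k+1})\le f(X^k)-\gamma e_k+\gamma\lambda_k\|S^k\|.$$
We also have
$$\|\nu^k\|\,\|S^k\|\le\tfrac s8\|S^k\|^2+2\sqrt q\,s^{1-p}\|\nu^k\|^p.$$
This follows from Young's inequality when $\|\nu^k\|\le s$, and from $\|S^k\|\le\sqrt q$ otherwise.

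Sum the descent inequality. Using $\Delta/(\gamma K)\le8\eta$, then (13), and finally (11), we obtain
$$\mathsf A[e]\le8\eta+\tfrac s4\mathsf A[\|S\|^2]+5\sqrt q\,\eta\le\tfrac12\mathsf A[e]+O_q(\eta).$$
Hence $\mathsf A[e]=O_q(\eta)$ and $\mathsf A[\|S\|^2]=O_q(\eta/s)$. Since $\eta\le s$ and $p\le2$, we have $(\eta s^{p-1})^{1/p}\le\sqrt{s\eta}$. Returning to (13) gives
$$\mathsf A[e]=O_q(\eta),\qquad\mathsf A[\lambda]=O_q(\sqrt{s\eta}).\tag{14}$$

**Stationarity.** By (12), $\|D^k\|_{\rm op}+\varepsilon\le2M+\lambda_k$. Lemmas 3.1 and A.1 therefore give
$$\operatorname{res}(X^{k+1})\le\sqrt{2(2M+\lambda_k)e_k}+\lambda_k.$$
We have $\sqrt{s\eta}\le\sqrt2\,\delta\le\sqrt2M$ and $M\eta=\delta^2$. Averaging and applying the Cauchy–Schwarz inequality with (14) proves the residual bound.

Finally, $\mathcal G(\cdot,W^k)$ is $2\sqrt q$-Lipschitz, so $\operatorname{gap}(X^{k+1})\le e_k+2\sqrt q\,\lambda_k$. If $\varepsilon\le\eta$, then $s\le2\eta$, and (14) proves the gap bound. ∎

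### C.2 Proof of Proposition 4.4

Define $S^k=(X^k-X^{k+1})/\gamma$, and $e_k$ and $\lambda_k$ as above. The point $X^k$ lies in $C_r$ and in the interior of the trust region. By the sum rule for normal cones, there is $V\in N_r(X^{k+1})$ such that $X^{k+1}$ minimizes $\langle D^k+V,\cdot\rangle$ over the trust region. Since $\langle V,S^k\rangle\le0$,
$$e_k\ge\langle D^k+V,S^k\rangle=\|D^k+V\|_*\ge\operatorname{dist}(-D^k,N_r(X^{k+1})).$$

Choose $\alpha$ and $\gamma$ as in Theorem 4.2, with both $s$ and $\eta$ replaced by $\delta$. With this replacement, (3) and (11) hold. The derivation of (14) uses no other property of the update, so $\mathsf A[e]$ and $\mathsf A[\lambda]$ are both $O_q(\delta)$. The claim follows from $\operatorname{res}(X^{k+1})\le e_k+\lambda_k$. ∎
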